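# Thompson Sampling for the Lexicographic Multiarmed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiarmed bandit with lexicographically ordered objectives, a low priority objective matters only among arms that tie exactly in all higher ones. Existing algorithms that need no prior information handle ties through a tolerance tuned to the horizon $T$. We ask whether Thompson sampling can dispense with the tolerance if its prior gives exact ties positive probability. With two objectives it can. For every such tie prior, it has the minimax optimal regret $\tilde O(T^{2/3})$ in both objectives and attains the Lai–Robbins constant in the first. With two arms its regret is $O(T^{2/3})$, without logarithmic factors. With at least three objectives and three arms, however, every tie prior has worst-case regret $T^{1-o(1)}$.

## 1 Introduction

Many decisions are judged by criteria of unequal rank. A treatment is chosen for efficacy before cost, and a network route for reliability before delay. Hüyük and Tekin [1] modeled learning in such problems as the lexicographic multiarmed bandit (Lex-MAB). There are $A$ arms, each with a $D$-dimensional expected reward, and two arms are compared in the first objective in which they differ.

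The difficulty is that no finite sample can confirm an exact tie, which [1] calls the *identifiability problem*. Their algorithm PF-LEX gives up on differences below a tolerance $T^{-1/3}$ and has regret $\tilde O(T^{2/3})$. This exponent cannot be improved [2].

Bayesian statistics treats a sharp hypothesis differently, by giving it positive prior probability. This suggests a question: *can a prior on ties replace the tolerance?*

A heuristic calculation is encouraging. Suppose that a suboptimal arm ties with the optimal arm in the first objective and has been selected $n$ times. The posterior odds against a true point hypothesis decay like $n^{-1/2}$, the effect behind the Jeffreys–Lindley paradox [3]. Thompson sampling should therefore explore this arm at rate $dn/dt\approx n^{-1/2}$. This gives $n\approx t^{2/3}$, which is exactly the minimax amount of exploration.

We prove that this picture is correct for two objectives, uniformly over problem instances. The same untuned algorithm is asymptotically optimal in the first objective.

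For three or more objectives we prove that the picture is false, whatever weights the prior puts on the possible ties. The prior must decide whether a contending arm may share its lower priority values with an arm that has been ruled out in the first objective. If it may, a bad arm can borrow a tiny advantage from the eliminated arm. If it may not, the eliminated arm can drag the optimal arm down with it. Both choices lead to nearly linear regret.

Section 2 reviews related work and Section 3 defines the model and the priors. Section 4 gives the algorithm and its regret bounds, and Section 5 concludes. The proofs are in the appendix.

## 2 Related Work

The Lex-MAB and its priority-based regret are introduced in [1], where PF-LEX is shown to have regret $O(AT^{2/3}\log T)$. The journal version [2] adds an $\Omega(T^{2/3})$ lower bound. A contextual problem with two ordered objectives is studied in [4]. Faster rates are obtained in [5] when the learner knows a bound on the trade-off between the objectives. These algorithms all use confidence intervals. Posterior sampling for multiobjective bandits is analyzed in [6], but for the Pareto order and Bayesian regret.

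Thompson sampling [7] is asymptotically optimal in the classical bandit [8, 9]. From [9] we borrow the idea of charging bad rounds to selections of a good arm (Lemma 1). The prior is known to matter: an informative one can give bounded regret [10], and a poor one polynomial regret [11]. Priors that give equalities between means positive probability are standard in Bayesian multiple comparisons [12], and a hierarchical version appears in [13].

To our knowledge, Thompson sampling has not been analyzed in the Lex-MAB. Theorems 1 and 3 improve the bound of [1] in the first objective and for two arms, respectively, in the biobjective case. Our noise is Gaussian, whereas [1] allows sub-Gaussian noise.

## 3 Problem Formulation

**System Model:** There are $A\ge2$ arms and $D\ge2$ objectives. Arm $a$ has an unknown expected reward vector $\mu_a=(\mu_a^1,\dots,\mu_a^D)\in[0,1]^D$. In round $t$ the learner selects $a(t)$ and observes $\mu_{a(t)}$ plus independent $\mathcal N(0,I_D)$ noise. We write $N_a(t)$ for the number of selections of $a$ before round $t$, and $\hat\mu_a^j(t)$ for the sample means. The argument $t$ is often omitted.

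**Lexicographic Optimality:** Let $*$ be an arm whose expected reward vector is lexicographically largest, and let $\Delta_a^i:=\mu_*^i-\mu_a^i$. The set $\mathcal S_*^i$ consists of the arms with $\Delta_a^j=0$ for all $j<i$ and $\Delta_a^i>0$.

**Tie Priors:** A *pattern* is a tuple $P=(P^1,\dots,P^{D-1})$ of partitions of the arms. It is *nested* if each $P^{j+1}$ refines $P^j$. A *tie prior* is specified by a distribution $\pi$ on patterns that is positive on every nested pattern. It generates expected rewards $\theta=(\theta_a^j)$ as follows.

1. Draw $P$ from $\pi$.
2. For each $j<D$ and each block of $P^j$, draw an independent $\mathcal N(0,1)$ value. All arms of the block take this value in objective $j$.
3. Draw $\theta_1^D,\dots,\theta_A^D$ independently from $\mathcal N(0,1)$.

Nested patterns record which arms agree in the first $j$ objectives. The positivity requirement therefore says that no configuration of lexicographic comparisons is excluded. The weights of the other patterns are arbitrary and may be zero. Examples are independent Dirichlet processes in the first $D-1$ objectives [12] and the nested Chinese restaurant process [13].

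For $D=2$, a pattern is a single partition. Given the partition of the other arms, an arm either joins one of its blocks or forms a new one. Let $\kappa>0$ be the smallest of these conditional probabilities. For the Dirichlet process with unit concentration, $\kappa=1/A$.

**Regret Definition:** We use the priority-based regret of [1],
$$\mathrm{Reg}^i(T):=\sum_{t=1}^T\Delta^i_{a(t)}\,\mathbb I\{a(t)\in\mathcal S_*^i\}.$$
All guarantees are frequentist: $\mu$ is fixed, and the prior is only part of the algorithm.

## 4 Learning Algorithm and Regret Bounds

**The Algorithm:** TS-LEX is exact posterior sampling under a tie prior. It does not use $T$.

> **Algorithm 1: TS-LEX**
> 1. In rounds $t=1,\dots,A$, select arm $t$.
> 2. In each round $t>A$, draw $\theta$ from the posterior and select the arm whose vector $\theta_a$ is lexicographically largest.

**Remark 1.** Ties in the prior are needed. With independent $\mathcal N(0,1)$ priors on all means, the first objective decides every round. In a two-armed instance with $\mu_1^1=\mu_2^1$, each arm is then selected $T/2$ times in expectation, by symmetry.

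**Regret Bounds for Two Objectives:** We begin with the first objective.

**Theorem 1.** *Let $D=2$. There is an absolute constant $C$ such that, for every tie prior, $b\in\mathcal S_*^1$, $\rho\in(0,1/8]$ and $T\ge2$,*
$$\mathbb E[N_b(T+1)]\le\frac{2\log T}{(1-4\rho)(\Delta_b^1)^2}+\frac{C}{\kappa(\rho\Delta_b^1)^3},$$
$$\mathbb E[\mathrm{Reg}^1(T)]\le C\Big(\kappa^{-1/3}T^{2/3}+\sqrt{AT\log(T/\kappa)}\Big).$$

Letting $T\to\infty$ and then $\rho\to0$ gives the optimal constant of Lai and Robbins [14]. Thus serving the second objective costs nothing in the first, to leading order. For the Dirichlet process the gap-free bound is $O(A^{1/3}T^{2/3}+\sqrt{AT\log(AT)})$.

The next theorem is the main positive result.

**Theorem 2.** *Let $D=2$. For every tie prior there is a constant $C$ such that, for all instances and all $T\ge2$,*
$$\mathbb E[\mathrm{Reg}^2(T)]\le C\,T^{2/3}(\log T)^{40A}.$$

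The logarithms in the proof come from near ties. An arm slightly below the top in the first objective offers the posterior a second value to which the optimal arm can be attached, and this can happen at many scales. With two arms the logarithms disappear.

**Theorem 3.** *Let $A=D=2$. For every tie prior there is a constant $C$ such that $\mathbb E[\mathrm{Reg}^i(T)]\le CT^{2/3}$ for $i=1,2$, all instances and all $T$.*

**Remark 2.** These rates match the lower bound of [2], which in our model is seen as follows. Take $\mu_1=(\frac12,1)$, $\mu_2=(\frac12,0)$ and $T\ge8$. Either the expected regret in objective 2 exceeds $T^{2/3}/8$, or raising $\mu_2^1$ by $T^{-1/3}$ changes the law of the history by at most $1/16$ in relative entropy. In the latter case, Pinsker's inequality gives expected regret at least $T^{2/3}/2$ in objective 1 of the new instance.

**A Lower Bound for Three or More Objectives:** PF-LEX has regret $\tilde O(T^{2/3})$ for every $D$. No tie prior reproduces this.

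**Theorem 4.** *Let $A\ge3$ and $D\ge3$. For every tie prior, every $\gamma>0$ and all sufficiently large $T$, there is an instance on which TS-LEX has*
$$\max_i\ \mathbb E[\mathrm{Reg}^i(T)]\ge T^{1-\gamma}.$$

For $A=D=3$, the proof turns on the pattern that ties arms 2 and 3 in objective 1, and arms 1 and 3 in objective 2. The hard instances are below, with $\Delta\approx T^{-1/3}$ and $\varepsilon\approx T^{-1/2}$ up to logarithms.

| Prior mass of the pattern | $\mu_1$ | $\mu_2$ | $\mu_3$ |
|---|---|---|---|
| positive | $(\frac12-\Delta,\frac12+\varepsilon,1)$ | $(\frac12,\frac12,\frac12)$ | $(\frac12,\frac12,0)$ |
| zero | $(\frac12-\Delta,1,1)$ | $(\frac12,\frac12,\frac12)$ | $(\frac12,1,0)$ |

In both instances, arm 1 looks optimal for about $\Delta^{-3}$ rounds before it is ruled out. In the first, it leaves behind a precisely measured value $\frac12+\varepsilon$. The posterior keeps attaching arm 3 to this value, which makes arm 3 win. In the second, arm 3 is optimal. But the posterior can retain its true tie with arm 1 in objective 2 only by also tying them in objective 1, which makes arm 2 win.

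## 5 Conclusion and Future Work

A prior on ties replaces the tolerance in the biobjective Lex-MAB, because the Bayes factor produces the minimax exploration rate by itself. With at least three objectives and three arms, no tie prior achieves a worst-case regret exponent below one.

Some questions remain open. The dependence on $A$ in Theorem 2 is much worse than that of PF-LEX, and we do not know whether this is inherent. Theorem 4 does not cover priors that depend on $T$, or priors under which distinct values repel each other. We have also not addressed computation: sampling by enumeration of patterns is practical only for few arms.

## A Appendix

### A.1 Preliminaries

We draw all noise in advance and call it the *table*. Let $Z_a^j(n)$ be the sum of the first $n$ noise values of arm $a$ in objective $j$, divided by $\sqrt n$. We abbreviate $Z_a^j(N_a)$ to $Z_a^j$. Let $\Pi_t$ be the posterior in round $t$, and let $p_a(t)$ be the probability of selecting $a$ given the history. This remains the selection probability when we also condition on the table.

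Put $\ell:=\log T$. Except in A.2, the positive constants $c,C$ may depend on $A$, $D$ and $\pi$, and $T$ is sufficiently large. The constants never depend on the instance.

Up to a factor free of $v$, the likelihood of $\theta_a^j=v$ is
$$L_a^j(v):=\exp\big(-\tfrac12N_a(v-\hat\mu_a^j)^2\big)=\exp\big(-\tfrac12(\sqrt{N_a}(v-\mu_a^j)-Z_a^j)^2\big)\le1 .$$
Let $\varphi$ be the standard normal density. The *evidence* of a block $B$ in objective $j$ is
$$M^j(B):=\int\varphi(v)\prod_{a\in B}L_a^j(v)\,dv.$$
The evidence of a partition or pattern is the product over its blocks, so $\Pi_t(P)\propto\pi(P)M(P)$. Under the posterior, objective $D$ is independent of the others.

Write $N_B:=\sum_{a\in B}N_a$. Let $\hat\mu_B$ and $\bar\mu_B$ be the averages of $\hat\mu_a$ and $\mu_a$ over $B$ with weights $N_a$. We drop the objective index when it is clear.

**Lemma 1.** *Let $a$ be an arm, and let $q(n)\ge0$ be functions of the table. If events $E_t$ satisfy $\Pi_t(E_t)\le q(N_a(t))\,p_a(t)$ for $A<t\le T$, then, given the table, the expected number of them that occur is at most $\sum_{n\le T}q(n)$.*

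*Proof.* That number has expectation at most that of $\sum_tq(N_a(t))\mathbb I\{a(t)=a\}$. Each value of $N_a$ appears at most once in this sum. ∎

**Lemma 2.** *We have $M(B)\le N_B^{-1/2}$. For disjoint $B,B'$, put $n=N_BN_{B'}/(N_B+N_{B'})$ and $\zeta=\sqrt n(\hat\mu_B-\hat\mu_{B'})$. Then*
$$M(B)M(B')\le\sqrt{2/n}\;e^{\zeta^2/2+(\hat\mu_{B\cup B'})^2/2}\,M(B\cup B').\tag{1}$$
*Moreover,*
$$\zeta=\sqrt n(\bar\mu_B-\bar\mu_{B'})+\sum_{a\in B\cup B'}\alpha_aZ_a,\qquad\sum_a\alpha_a^2=1,\qquad|\alpha_a|\le\sqrt{n/N_a}.\tag{2}$$

*Proof.* Let $V_B=\sum_{a\in B}N_a(\hat\mu_a-\hat\mu_B)^2$. Gaussian integration gives
$$M(B)=(N_B+1)^{-1/2}\exp\Big(-\frac{V_B}2-\frac{N_B(\hat\mu_B)^2}{2(N_B+1)}\Big).$$
Together with $V_{B\cup B'}=V_B+V_{B'}+\zeta^2$, this gives both inequalities. In (2), $\alpha_a=\sqrt{nN_a}/N_B$ on $B$ and $\alpha_a=-\sqrt{nN_a}/N_{B'}$ on $B'$. ∎

For $D=2$ we also use the posterior of $\theta_a^1$ given the values of all other arms. It is proportional to $L_a^1$ times a probability measure. That measure is a mixture of $\varphi$ and point masses at the other arms' values, each with weight at least $\kappa$. In particular, the normalizing constant is at most 1.

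### A.2 Proof of Theorem 1

Here the constants are absolute, and everything refers to objective 1.

*Step 1.* Let $h\in(0,1]$ and $x=\mu_*-h$. We show that the expected number of rounds with $\max_a\theta_a\le x$ is at most $C/(\kappa h^3)$.

Let $J=[x+h/3,\,x+2h/3]$. Condition on the values of the other arms, all at most $x$. If $\theta_*\in J$, then $*$ is selected. So Lemma 1 applies with
$$q(n)=\frac{\sup_{v\le x}L_*(v)}{\kappa\int_J\varphi L_*}\le\frac{C}{\kappa h^2}\int_J\frac{\sup_{v\le x}L_*(v)}{L_*(v')}\,dv',$$
where $L_*$ is based on $n$ observations and the inequality is Cauchy–Schwarz.

Fix $v'\in J$. Put $\alpha=\sqrt n(v'-x)$ and $\beta=\sqrt n(\mu_*-v')$, both at least $h\sqrt n/3$. The variable $u=\sqrt n(\hat\mu_*-x)$ is $\mathcal N(\alpha+\beta,1)$, and the integrand equals $\exp((u-\alpha)^2/2-u_+^2/2)$. Its expectation is
$$\frac1{\sqrt{2\pi}}\int e^{\beta(u-\alpha)-\beta^2/2-u_+^2/2}\,du\le e^{-\alpha\beta}(1+1/\beta).$$
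Therefore
$$\sum_n\mathbb E\,q(n)\le\frac C{\kappa h}\sum_ne^{-nh^2/9}\Big(1+\frac3{h\sqrt n}\Big)\le\frac C{\kappa h^3}.$$

*Step 2.* Let $\Delta=\Delta_b^1$ and $h=\rho\Delta$. We count the selections of $b$ with $\theta_b>\mu_*-h$. Those made while $|\hat\mu_b-\mu_b|>h$ number at most $\sum_n2e^{-nh^2/2}\le4/h^2$ in expectation.

In the other rounds, integrating over $|v-\mu_b|\le h$ shows that the conditional normalizing constant is at least $c\kappa he^{-2N_bh^2}$. Hence
$$\Pi_t(\theta_b>\mu_*-h)\le\frac C{\kappa h}e^{-N_b(\Delta-2h)^2/2+2N_bh^2}=\frac C{\kappa h}e^{-(1-4\rho)N_b\Delta^2/2}.$$
Including the initial selection, the expected count is thus at most
$$\frac{2\log(CT/(\kappa h))}{(1-4\rho)\Delta^2}+\frac4{h^2}+3.$$
Every other selection of $b$ is counted in Step 1. This proves the first bound.

*Step 3.* Take $\rho=1/8$. Arms with gap below $\sqrt{A\log(T/\kappa)/T}$ cost at most $\sqrt{AT\log(T/\kappa)}$. Up to a constant, so do the selections of the other arms counted in Step 2.

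Among the remaining rounds, Step 1 shows that those with $\Delta^1_{a(t)}>r$ number at most $\min\{T,C/(\kappa r^3)\}$ in expectation. Integrating over $r\in(0,1)$ gives $C\kappa^{-1/3}T^{2/3}$. ∎

### A.3 Proof of Theorem 2

Let $G$ be the event that $|Z_a^j(n)|\le\ell$ for all $a$, $j$ and $n\le T^2$. Then $\mathbb P(G^c)\le1/T$.

Call a sample *regular* if $|\theta_a^j-\mu_a^j|\le3\ell/\sqrt{N_a}$ for all $a,j$. On $G$, the likelihood outside this range is at most $e^{-2\ell^2}$, and the conditional normalizing constant is at least $cT^{-1/2}e^{-(\ell+1)^2/2}$. So on $G$, each sample is irregular with probability at most $T^{-2}$.

Integrating over an interval of length $1/(\ell\sqrt{N_a})$ next to $\mu_a^2$ also gives, on $G$,
$$\min\{\Pi_t(\theta_a^2>\mu_a^2),\ \Pi_t(\theta_a^2<\mu_a^2)\}\ge(c/\ell)\,e^{-(Z_a^2)^2/2}.\tag{3}$$

The plan is to find a number of selections that costly arms cannot exceed. For $y\in[T^{2/3},T]$, let $\varepsilon(y):=1/(\ell\sqrt y)$. Let $s(y)$ be the smallest gap $\Delta_a^j$ that exceeds $\varepsilon(y)$, or $\infty$ if there is none. Define
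$$m(y):=\max\{T^{2/3},\ \ell^6/s(y)^2\}.$$
The function $m$ is nondecreasing, and $m(y)\le\ell^8y$. Also define
$$Y(n):=\max_ae^{\|Z_a(n)\|^2/2},\qquad X(n):=\prod_{a,j}\max_{k\le n}e^{(Z_a^j(k))^2/2}.$$
A power of two $y\in[T^{2/3},T]$ is a *barrier* if
$$y\ge\ell^5\sum_{n\le m(y)}Y(n)\qquad\text{and}\qquad y\ge\ell\,T^{2/3}X(\ell^4y).\tag{4}$$
For a given instance, this depends only on the table.

**Lemma 3.** *Given a table in $G$ for which $y$ is a barrier, the expectation of $\mathrm{Reg}^2(T)$ is at most $Cy$.*

*Proof.* Drop the argument $y$. We have $y\ge\ell^4m$, $s\ge\ell^3/\sqrt m$ and $\varepsilon\le1/(\ell^3\sqrt m)$. Let
$$U=\{a:\Delta_a^1\le\varepsilon\},\qquad U^-=\{a\in U:\Delta_a^2>\varepsilon\},\qquad U^+=U\setminus U^-.$$
Then $*\in U^+$ and $\mathcal S_*^2\subseteq U$. Arms outside $U$ have $\Delta_a^1\ge s$, and arms in $U^-$ have $\Delta_a^2\ge s$. Arms in $U^+$ cost at most $\varepsilon T\le y$ in total. It suffices to show that, with probability $1-C/T$, no arm of $U^-$ is selected more than $y$ times.

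Call a round *bad* if all counts in $U^-$ are at most $y$, the sample is regular, and the selected arm $b$ lies in $U^-$ and has $N_b\ge y/2$. It is enough to show that there are $o(y)$ bad rounds with probability $1-C/T$. In a bad round, every $u\in U^+$ satisfies
$$|\theta_b^1-\mu_u^1|\le6/(\ell\sqrt m),\qquad\theta_b^2<\mu_u^2-s/2.\tag{5}$$

*Rounds in which some $u\in U^+$ has $N_u=n<m$.* Condition on the sampled vectors of all arms except $u$, and suppose that the best of them, $b$, satisfies (5). Then $\theta_u^1=\theta_b^1$ with probability at least
$$\kappa L_u^1(\theta_b^1)\ge\kappa e^{-(|Z_u^1|+6/\ell)^2/2}\ge ce^{-(Z_u^1)^2/2}.$$
If also $\theta_u^2>\mu_u^2$, then $u$ is selected. By (3), $\Pi_t(\text{bad})\le C\ell\,Y(n)\,p_u(t)$.

So the number of bad rounds while $N_u=n$ is dominated by a geometric variable with mean $C\ell Y(n)$. It is at most $C\ell^2Y(n)$ with probability $1-T^{-3}$. Summing over $u$ and $n$ and using (4) gives $o(y)$.

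*Rounds in which $N_u\ge m$ for all $u\in U^+$.* Let $P$ be the partition of a bad sample, and let $B\ni b$ and $B'\ni *$ be its blocks. By regularity and (5), $\theta_u^2>\theta_b^2$ for all $u\in U^+$. Since $b$ is selected, $B$ is disjoint from $U^+$. In particular $B\ne B'$.

Let $a\in(B\cup B')\setminus U$. Then $|\theta_a^1-\mu_*^1|\le4\ell/\sqrt m\le\Delta_a^1/2$, so regularity forces $N_a(\Delta_a^1)^2\le36\ell^2$. Hence $N_a\le m$ and $N_a\Delta_a^1\le36\sqrt m/\ell^2$.

It follows that $m/2\le n\le Ay$ in Lemma 2. The first term of (2) is at most
$$2\varepsilon\sqrt n+\frac{36A\sqrt m}{\ell^2\sqrt n}\le\frac C\ell$$
in absolute value. Arms with $N_a>\ell^4y$ have $|\alpha_a|\le\sqrt A/\ell^2$, so they also contribute at most $C/\ell$. Cauchy–Schwarz for the other arms and $|Z_a|\le\ell$ now give $e^{\zeta^2/2}\le CX(\ell^4y)$.

We have $|\hat\mu_{B\cup B'}|\le2$, and the merged partition has positive prior probability. So (1) gives $\Pi_t(P)\le CT^{-1/3}X(\ell^4y)$. Summed over partitions and rounds, this is at most $Cy/\ell$ by (4). By Azuma's inequality, there are at most $Cy/\ell+\ell\sqrt T=o(y)$ such bad rounds with probability $1-1/T$. ∎

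**Lemma 4.** *We have $\mathbb E[X(T^2)\mathbb I_G]\le C\ell^{8A}$. If $y^*$ is the smallest barrier, or $\infty$ if there is none, then $\mathbb E\min\{y^*,T\}\le C\ell^{40A}T^{2/3}$.*

*Proof.* Fix an arm and an objective. For $r>0$,
$$R_k=(1+k/r)^{-1/2}\exp\Big(\frac{kZ(k)^2}{2(k+r)}\Big)$$
is the normal mixture martingale [15], which has mean one. If $k/(2\ell^2)<r\le k/\ell^2$ and $|Z(k)|\le\ell$, then $e^{Z(k)^2/2}\le C\ell R_k$.

Since $\mathbb P(\sup_kR_k>x)\le1/x$, we have $\mathbb E\min\{C\ell\sup_kR_k,\ e^{\ell^2/2}\}\le C\ell^3$. A set of $O(\ell)$ values of $r$ covers all $k\le T^2$. So each of the $2A$ independent factors of $X(T^2)\mathbb I_G$ has mean at most $C\ell^4$. This proves the first claim.

Let $f(y)=\mathbb P(y^*>y)$ and $Q(y)=\int_0^yf=\mathbb E\min\{y^*,y\}$. The event $\{y^*>y\}$ depends only on the first $\ell^4y$ noise vectors of each arm, because the first condition in (4) always fails when $m(y)>y$.

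Let $n\le T^2$ and $k=\lfloor n/\ell^4\rfloor$. Given the first $k$ noise vectors, $Z_a(n)$ is Gaussian with mean $\sqrt{k/n}\,Z_a(k)$ and covariance $(1-k/n)I$. On $G$, the coordinates of this mean are at most $1/\ell$ in absolute value. The density at $z\in[-\ell,\ell]^2$ is then at most $Ce^{-\|z\|^2/2}$. Therefore
$$\mathbb E\big[Y(n)\,\mathbb I_G\,\mathbb I\{y^*>n/\ell^8\}\big]\le C\ell^2f(n/\ell^8).$$

Let $y\in[T^{2/3},T]$ be a power of two. If $y^*>y$, one of the conditions (4) fails, and $y^*>n/\ell^8$ for every $n\le m(y)$. Markov's inequality gives
$$yf(y)\le C\ell^{8A+1}T^{2/3}+C\ell^7\sum_{n\le m(y)}f(n/\ell^8)\le C\ell^{8A+1}T^{2/3}+C\ell^{15}Q(m(y)/\ell^8).$$
Summing over powers of two, we obtain for every $y\in[T^{2/3},T]$
$$Q(y)\le C\ell^{8A+2}T^{2/3}+C\ell^{16}Q(y'),\qquad y':=m(y)/\ell^8\le y.$$
If $y'<T^{2/3}$, then $Q(y')\le T^{2/3}$. Otherwise $\varepsilon(y')=s(y)$, so $s(y')>s(y)$. Since $s$ takes at most $2A-1$ values, the recursion from $y=T$ ends within $2A-1$ steps. Finally, $8A+2+16(2A-1)\le40A$. ∎

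The regret never exceeds $T$. So Lemma 3 gives $\mathbb E[\mathrm{Reg}^2(T)]\le1+C\,\mathbb E\min\{y^*,T\}$, and Lemma 4 completes the proof. ∎

### A.4 Proof of Theorem 3

Theorem 1 covers objective 1. For objective 2, assume $\mu_1^1=\mu_2^1$ and $g:=\mu_1^2-\mu_2^2>0$. Fix a table in $G$ and write $X=X(T^2)$. We may ignore irregular samples and the first $\ell^3$ rounds, after which $|\hat\mu^1_{\{1,2\}}|\le2$.

Let $\tau=\Pi_t(\theta_1^1=\theta_2^1)$. By (3),
$$\tau\le C\ell^2e^{((Z_1^2)^2+(Z_2^2)^2)/2}\,p_1(t).\tag{6}$$
There are three kinds of selections of arm 2.

*The sample has a tie.* Regularity forces $\min\{N_1,N_2\}\le36\ell^2/g^2$. By (6) and Lemma 1, the expected number of such selections is at most $C\ell^4X/g^2$. After averaging over tables with Lemma 4, they cost at most $\min\{gT,C\ell^{20}/g\}\le C\ell^{10}\sqrt T$.

*There is no tie and $N_1\le\ell^4N_2$.* By (1), (2) and (6), $1-\tau\le C\ell^4XN_1^{-1/2}p_1(t)$. By Lemmas 1 and 4, these selections cost at most $C\ell^{20}\sqrt T$.

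*There is no tie and $N_1>\ell^4N_2$.* Now (2) gives $|\zeta|\le|Z_2^1|+1/\ell$, so $1-\tau\le CN_2^{-1/2}e^{(Z_2^1)^2/2}$. For $y=(5/4)^kT^{2/3}$ with $k\ge0$, let
$$W_y=\max_{y\le n<5y/4}e^{(Z_2^1(n))^2/2}.$$
The maximal inequality for Gaussian sums gives $\mathbb P(W_y>x)\le2x^{-4/5}$, so $\mathbb E\,W_y^{3/4}\le C$.

Given the table, the expected number of these selections with $y\le N_2<5y/4$ is at most
$$\min\{y,\ CTy^{-1/2}W_y\}\le CT^{3/4}y^{-1/8}W_y^{3/4}.$$
Taking expectations and summing over $k$ gives $CT^{2/3}$. At most $T^{2/3}$ further selections have $N_2<T^{2/3}$. ∎

### A.5 Proof of Theorem 4

**Bounded noise.** Let $H$ be the event that $|Z_a^j(n)|\le z$ for all $a$, $j$ and $n\le T$. For one arm and objective, let $S_n=\sqrt nZ(n)$ and consider the events
$$|S_1|\le z/5,\qquad\max_{2^k<n\le2^{k+1}}|S_n-S_{2^k}|\le2^{k/2}z/5\quad(1\le2^k<T).$$
They are independent, each has probability at least $1-2e^{-z^2/50}$, and together they imply $|Z(n)|\le z$ for all $n\le T$. So we can fix a constant $z$ with $\mathbb P(H)\ge T^{-\gamma/2}$.

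We condition on a table in $H$, and constants may now depend on $z$. By Azuma's inequality, with probability $1-o(1)$,
$$\Big|N_a(t)-\sum_{t'<t}p_a(t')\Big|\le\ell\sqrt t\qquad\text{for all }a\text{ and }t\le T+1.\tag{7}$$

The following estimates hold in every objective.

- **(E1)** $M(B)\le N_B^{-1/2}$. In particular, every partition has evidence at most $Ct^{-1/2}$.
- **(E2)** Suppose that $v_0\in[0,1]$ and $N_a(\mu_a-v_0)^2\le1$ for all $a\in B$. Then each of the half-lines $v>v_0$ and $v<v_0$ contributes at least $cN_B^{-1/2}$ to $M(B)$.
- **(E3)** $L_a(v)\le Ce^{-N_a(v-\mu_a)^2/4}$. If $\mu_a-\mu_b=d>0$, the region $\theta_a\le\theta_b$ contributes at most $Ce^{-d^2\min\{N_a,N_b\}/32}\prod_BN_B^{-1/2}$ to the evidence of a partition.

Estimate (E1) is in Lemma 2. For (E2), integrate over an interval of length $N_B^{-1/2}$ next to $v_0$. The first part of (E3) follows from $(x-Z)^2\ge x^2/2-z^2$. For the second, one of $\theta_a,\theta_b$ is at least $d/2$ from its true mean. Bound the square root of the likelihood using the first part, and integrate the remaining square root.

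The *weight* of an event concerning the first $D-1$ objectives is its unnormalized posterior mass. The pattern consisting of singletons is nested, so the total weight is at least $cT^{-AD}$. An event of weight at most $Ce^{-c\ell^2}$ therefore has posterior probability at most $T^{-2}$. We call events of such small probability *negligible*.

**The instances.** Let $R$ be the set of all arms except arm 2. Call a pattern *crossing* if

- $P^1=\{K,K^c\}$, where $2\in K$, $1\notin K$ and $|K|\ge2$, and
- $P^j=\{R,\{2\}\}$ for $2\le j<D$.

In objective $D$, set $\mu_1^D=1$, $\mu_2^D=\frac12$ and $\mu_a^D=0$ for $a\ge3$. The first $D-1$ objectives depend on the prior.

*Instance I* is used if some crossing pattern has positive prior probability, and $K$ is taken from that pattern. Arms in $K$ have means $(\frac12,\dots,\frac12)$. The others have means $(\frac12-\Delta,\frac12+\varepsilon,\dots,\frac12+\varepsilon)$. Here $\Delta^{-3}=T/\ell^4$ and $\varepsilon^{-2}=T/\ell^7$.

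*Instance II* is used otherwise. Arm 2 has means $(\frac12,\dots,\frac12)$. The others have means $(\frac12-\Delta,1,\dots,1)$. Here $\Delta^{-3}=T/\lambda$ for a large constant $\lambda$ chosen below. Until $\lambda$ is chosen, the constants $c,C$ do not depend on it.

**Lemma 5.** *In both instances there is a constant $c_1\in(0,1]$ such that, under (7), the counts in round $t_1=\lfloor c_1\Delta^{-3}\rfloor$ satisfy*
$$N_1\ge c\Delta^{-3},\qquad c\Delta^{-2}\le N_a\le\Delta^{-2}\quad(a\ne1).$$

*Proof.* In Instance I, let $P_0$ have a single block in each objective $j<D$. In Instance II, let it have a single block in objective 1 and the blocks $R,\{2\}$ in the others. In both cases $P_0$ is nested.

Consider a round with $N_a\le\Delta^{-2}$ for all $a\ne1$, and put $n=\min_aN_a$. Apply (E2) with $v_0=\mu_1^j$ to blocks containing arm 1, and with $v_0=\mu_2^j$ to $\{2\}$. Each block of $P_0$ then has evidence at least $cN_B^{-1/2}$. We claim that
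$$M^j(P^j)\le Cn^{-1/2}M^j(P_0^j)\qquad\text{whenever }P^j\ne P_0^j.\tag{8}$$

If $P^j$ refines $P_0^j$, this follows from (E1). Otherwise we are in Instance II with $j\ge2$, and $P^j$ has a block $B\cup\{2\}$ with $\emptyset\ne B\subseteq R$. With $k=\min\{N_2,\max_{a\in B}N_a\}\ge n$, estimate (E3) gives
$$M^j(B\cup\{2\})\le Ce^{-k/128}(N_B+N_2)^{-1/2}\le Ck^{-1/2}(N_BN_2)^{-1/2},$$
and (8) again follows from (E1). In Instance II with $j\ge2$, this argument needs no restriction on the counts.

By (8), $\Pi_t(P_0)\ge\max\{c,1-Cn^{-1/2}\}$. Given $P_0$, arm 1 is selected if it is best in objective $D$ and, in Instance II, $R$ beats arm 2 in objective 2. By (E2) and (E3), this has probability at least $\max\{c,1-Ce^{-n/128}\}$. Thus $p_1\ge c$, and $p_a\le Cn^{-1/2}$ for $a\ne1$.

For $a\ne1$, split $a$ from its block in the last objective in which it is not a singleton of $P_0$. The resulting pattern is nested. By (E2), it gives weight at least $cN_a^{-1/2}M(P_0)$ to selecting $a$. Thus $p_a\ge cN_a^{-1/2}$.

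As long as the restriction on the counts holds, (7) now gives $N_1(t)\ge ct$ and $N_a(t)\ge ct^{2/3}$ for $t\ge\ell^7$. Hence, for $a\ne1$, we get $p_a(t)\le Ct^{-1/3}$ and $N_a(t)\le\ell^7+Ct^{2/3}$. For small $c_1$, the restriction therefore holds up to round $t_1$. ∎

Below we consider only rounds $t\ge t_1$ in which the lower bounds of Lemma 5 hold. Under (7), these are all rounds from $t_1$ on.

**Instance I.** Arm 2 is optimal, and the other arms of $K$ lie in $\mathcal S_*^D$ with gap $\frac12$.

*Arms outside $K$ are selected $o(T)$ times.* We may ignore selections made before $t_1$, or while the selected arm has $N_a<\ell^2/\varepsilon^2$. By (E3), up to a negligible event, any other selection outside $K$ implies
$$F:=\{\theta_b^1\le\mu_1^1+\varepsilon\text{ for all }b\in K\}.$$
If some $b\in K$ has $N_b>\ell^2/\Delta^2$, then $F$ is negligible. So assume that there is no such $b$.

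For $b\in K$, both $N_b\Delta\varepsilon$ and $\sqrt{N_b}\,\varepsilon$ are then $o(1)$. Hence $L_b^1$ varies by a bounded factor on $[\mu_1^1-\varepsilon,\mu_1^1+\varepsilon]$. Moreover, $L_b^1(v)\le CL_b^1(\mu_1^1)$ for all $v\le\mu_1^1+\varepsilon$. This follows from monotonicity if $\hat\mu_b^1\ge\mu_1^1+\varepsilon$, and otherwise from $L_b^1(\mu_1^1+\varepsilon)\ge e^{-z^2/2}$.

Put $\Lambda=\prod_{b\in K}L_b^1(\mu_1^1)$. The most selected arm lies outside $K$, so $F$ has weight at most $C\Lambda t^{-(D-1)/2}$.

Now take the nested pattern with a single block in objectives $1,\dots,D-2$ and the blocks $R,\{2\}$ in objective $D-1$. In objective 1, integrate over $|v-\mu_1^1|\le t^{-1/2}\le\varepsilon$. In the others, use (E2) with $v_0=\mu_1^j$. This shows that selecting arm 2 has weight at least $c\Lambda t^{-(D-1)/2}N_2^{-1/2}$.

Thus $\Pi_t(F)\le C\sqrt{N_2}\,p_2$. By Lemma 1, $F$ occurs at most $C(\ell^2/\Delta^2)^{3/2}=CT/\ell$ times in expectation. By Markov's inequality, arms outside $K$ are selected $o(T)$ times with probability $1-o(1)$.

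*A suboptimal arm of $K$ is selected often.* Suppose that the preceding conclusion and (7) hold, but every arm of $K\setminus\{2\}$ is selected at most $\varepsilon^{-2}$ times. Then $N_2\ge T/4$ for $t\ge T/2$. The most selected arm $a'$ of $R$ lies outside $K$ and has $N_{a'}\ge cT/\ell^4$.

By (E3), patterns that tie arms $2$ and $a'$ in some objective are negligible. By (E1), every other pattern has evidence at most $(N_2N_{a'})^{-(D-1)/2}$.

Consider the crossing pattern, restricted to samples in which $K$ wins objective 1 and $R$ wins objective 2. By (E2), with $v_0=\frac12+\varepsilon$ for $R$, its weight is at least $c(N_2N_{a'})^{-(D-1)/2}$. Every such sample selects an arm of $K\setminus\{2\}$.

So these arms are selected with probability at least $c$ in each round $t\ge T/2$. By (7), this contradicts the assumed bound on their counts. Averaging over tables,
$$\mathbb E[\mathrm{Reg}^D(T)]\ge\tfrac14\,\mathbb P(H)\,\varepsilon^{-2}\ge T^{1-\gamma}.$$

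**Instance II.** Let $P_1$ be the nested pattern with blocks $R,\{2\}$ in every objective $j<D$. By (E2), it gives weight at least $c(N_2N_R)^{-(D-1)/2}$ to selecting arm 2.

*Arm 1 is ruled out.* Selecting arm 1 requires $\theta_1^1\ge\theta_2^1$. By (E3) in objective 1 and (8) in the others, this event has weight at most
$$Ce^{-\Delta^2\min\{N_1,N_2\}/32}\,t^{-1/2}(N_2N_R)^{-(D-2)/2}.$$
Hence $p_1\le C\sqrt{N_2}\,(e^{-\Delta^2N_2/32}+e^{-c/\Delta})\,p_2$. By Lemma 1, arm 1 is selected at most $C\Delta^{-3}=CT/\lambda$ times in these rounds, in expectation. Fix $\lambda$ so large that $N_1(T+1)\le T/4$ with probability at least $3/4-o(1)$.

*Arms $a\ge3$ are selected rarely.* Consider a round with $N_a\le T^{0.7}$ for all $a\ge3$. By (E3), two kinds of patterns are negligible:

- those in which arm 2 is not a singleton in some objective $j\ge2$;
- if $N_2>T^{0.7}$, those that tie arms 1 and 2 in objective 1.

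Take any remaining pattern $P\notin\{P_0,P_1\}$ with $\pi(P)>0$. One at a time, merge each block that contains neither arm 1 nor arm 2 into the block of arm 1.

At each merge, $c\Delta^{-2}\le n\le AT^{0.7}$ in Lemma 2. The sum in (2) is at most $z\sqrt A$ in absolute value. The first term of (2) vanishes unless the block of arm 1 contains arm 2, and then its absolute value is at most $\sqrt n\,\Delta N_2/N_1=o(1)$. By (1), each merge multiplies the evidence by at least $c/\Delta$.

The final pattern is $P_0$, $P_1$ or a crossing pattern. Since crossing patterns have prior probability zero, $P$ is none of these, so at least one merge took place. By (E1), (E2) and $N_R\le AN_1$, a crossing pattern has evidence at most $CM(P_1)$. Therefore
$$M(P)\le C\Delta\max\{M(P_0),M(P_1)\},\qquad\text{and so}\qquad\Pi_t(P)\le C\Delta.$$

Under $P_0$ or $P_1$, an arm $a\ge3$ is selected only if $\theta_a^D>\theta_1^D$, which is negligible. Thus $p_a\le C\Delta$. Under (7),
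$$N_a\le\Delta^{-2}+C\Delta T+2\ell\sqrt{T+1}\le C\Delta^{-2},$$
so the restriction $N_a\le T^{0.7}$ is never violated.

*Change of measure.* Averaging over tables, the following event has probability at least $\frac12T^{-\gamma/2}$ after round $T$:
$$N_2\ge T/2,\qquad N_a\le C\Delta^{-2}\ \text{ and }\ |Z_a^1|\le z\quad(a\ge3).$$
This event is determined by the history. Now raise $\mu_a^1$ to $\frac12$ for all $a\ge3$. On the event, the log-likelihood ratio of the new instance to the old one is
$$\sum_{a\ge3}\big(\Delta\sqrt{N_a}\,Z_a^1-N_a\Delta^2/2\big)\ge-C.$$
So the event has probability at least $cT^{-\gamma/2}$ in the new instance. There the arms $a\ge3$ are optimal, and arm 2 lies in $\mathcal S_*^2$ with gap $\frac12$. Hence
$$\mathbb E[\mathrm{Reg}^2(T)]\ge cT^{1-\gamma/2}\ge T^{1-\gamma}.\qquad∎$$
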